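\documentclass[draftclsnofoot]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{cite}

\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}

\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{A short proof of the large $N$ limit for Gaussian distributions on positive definite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The partition function of a Riemannian Gaussian distribution on $N\times N$ positive definite matrices reduces to a random matrix integral with a log-normal weight. Heuveline, Said and Mostajeran described its behaviour for every Dyson index $\beta>0$, as $N\to\infty$ with $t=N\sigma^2$ fixed, in terms of an explicit master field. We give a short, self-contained proof of their result, with its leading coefficient and its remainder corrected. The master field is an average of arcsine laws, which makes its potential and its energy elementary to compute. We then place one random point in each of $N$ intervals of equal mass. Jensen's inequality bounds the partition function from below, and the averaged tangent plane at these points bounds it from above. This yields the free energy, its trilogarithm formula and the convergence of the eigenvalue distribution together, with an error bound valid for all $N$ and $\sigma$. At fixed $t$, the remainder in the free energy divided by $N^2$ has exact order $N^{-1}\log N$ for $\beta\neq2$, and a separate short calculation gives $N^{-2}\log N$ for $\beta=2$.
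\end{abstract}

\section{Introduction}

We first recall where the large $N$ limit comes from and how it has been derived so far. We then summarise the proof given here and the earlier ideas on which it draws.

\subsection{Motivation}

To fit a Riemannian Gaussian distribution to a sample of covariance matrices, one needs its normalisation factor, or \textbf{partition function}, as a function of the dispersion $\sigma$ \cite{Sa17}. For $N\times N$ matrices this is an $N$-fold integral, which is difficult to evaluate when $N$ is large. The central result of Heuveline, Said and Mostajeran \cite[Proposition 6, with Propositions 5 and 7]{HSM21} gives its leading behaviour in the \textbf{large $N$ limit}, where $N\to\infty$ and $t=N\sigma^2$ is fixed. A single function of $\beta t/2$ governs the real, complex and quaternionic cases $\beta=1,2,4$.

The argument in \cite{HSM21} is an informal saddle-point approximation, with the solution of the saddle-point equation taken from Chern-Simons theory \cite{Ma05}. Santilli and Tierz independently discussed the same limit \cite{ST20}. The shortest rigorous route known to us is that of \cite{SHM22,Sa21}, which has three ingredients. The first is the general theory of equilibrium measures \cite[Chapter 6]{De99}, which shows that the free energy and the eigenvalue distribution converge to the solution of a variational problem. The second is the exact formula at $\beta=2$, which identifies the value of that problem. The third is the asymptotic distribution of the zeros of the Stieltjes-Wigert polynomials \cite{KA99}, which identifies its minimiser. Forrester obtains the density for $\beta=2$ from exact moments instead \cite{Fo20}, and Said extends the variational argument to the other classical symmetric spaces \cite{Sa25}.

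\subsection{Outline}

Our proof of the limit uses none of these three ingredients. It consists of two calculations.
\begin{enumerate}
\item The potential and the energy of the master field are obtained by integrating the potential of an arcsine law over one parameter.
\item The logarithm of the integrand is concave, so it lies below its tangent plane at a random configuration drawn from the master field. The saddle-point equation says that the average of this plane is horizontal. What remains is a Gaussian integral.
\end{enumerate}
No minimiser has to be constructed or shown to be unique, and there is no compactness argument. The potential is never examined outside the support.

Section \ref{sec:setup} fixes notation. Section \ref{sec:limit} states the result as Proposition \ref{prop:main} and proves it. The statement printed in \cite{HSM21} needs corrections, which are listed in Remark \ref{rem:corr}. The appendix determines the remainder for $\beta=2$ and is not used in the proof of Proposition \ref{prop:main}.

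Several of the ideas are borrowed. Writing a limiting density as an average of arcsine laws is due to Kuijlaars and Van Assche \cite{KA99} and, for equilibrium measures, to Buyarov and Rakhmanov \cite{BR99}. Cutting a measure into intervals of equal mass is familiar from large deviation lower bounds \cite{BG97}. Closest to our second step is the proof of the free transportation inequality by Ledoux and Popescu \cite[Theorem 2]{LP09}, which combines a tangent inequality with the saddle-point equation at the level of measures. Popescu \cite[Theorem 2.16]{Po07} has an $N$-particle version, centred at the Fekete points. We centre it at a random configuration instead, so that the upper and lower bounds involve the same explicit number. Much finer expansions for $\beta$-ensembles are available through loop equations \cite{BG13}, at a far greater technical cost.

\section{Gaussian distributions and their partition functions}
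\label{sec:setup}

Throughout, $\beta>0$, $\sigma>0$, $N\geq1$ and
\[
t=N\sigma^2,\qquad \tau=\frac{\beta t}{2},\qquad N_\beta=\frac\beta2(N-1)+1 .
\]
The constant implied by $\bigO_\beta$ depends only on $\beta$. The constant implied by $\bigO$ may also depend on $t$.

\begin{defi}
As in \cite{HSM21}, put
\begin{equation}\label{eq:Ztilde}
\tilde Z_\beta(\sigma)=\frac{1}{(2\pi)^NN!}\int_{\R_+^N}\prod_{i=1}^N\exp\Big(-\frac{\log^2\lambda_i}{2\sigma^2}\Big)\prod_{i<j}|\lambda_i-\lambda_j|^\beta\,d\lambda .
\end{equation}
The \textbf{eigenvalues} are random variables $\lambda_1,\dots,\lambda_N$ whose joint density is proportional to the integrand.
\end{defi}

We work in logarithmic coordinates, on the chamber $W=\{x\in\R^N:x_1<\dots<x_N\}$. Let
\[
K(x)=\log\Big|2\sinh\frac x2\Big|,\qquad
H(x)=\sum_{i\neq j}K(x_i-x_j)-\frac{N}{2\tau}|x|^2 .
\]
Order the eigenvalues, substitute $\lambda_i=\exp(x_i+N_\beta\sigma^2)$, use
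\begin{equation}\label{eq:logK}
\log|e^x-e^y|=K(x-y)+\frac{x+y}{2}
\end{equation}
and complete the square. This gives
\begin{equation}\label{eq:z}
\tilde Z_\beta(\sigma)=(2\pi)^{-N}e^{tN_\beta^2/2}\,z,\qquad z=\int_We^{\beta H(x)/2}\,dx .
\end{equation}
For $\beta\in\{1,2,4\}$, the partition function on positive definite matrices is $Z_\beta(\sigma)=\omega_\beta(N)2^{-NN_\beta}z$ in the notation of \cite{HSM21}, where $\omega_\beta(N)$ does not depend on $\sigma$.

The kernel $K$ is even. It is concave on $(0,\infty)$, because $K'(x)=\frac12\coth\frac x2$. For $x\neq0$ it satisfies
\begin{equation}\label{eq:Kbounds}
\log|x|\leq K(x)\leq\log|x|+\frac{|x|}{2},\qquad 0\leq xK'(x)\leq1+\frac{|x|}{2}.
\end{equation}

\section{The large $N$ limit}
\label{sec:limit}

Define $L=L_\tau>0$ by $\cosh(L/2)=e^{\tau/2}$. The \textbf{master field} is
\[
\rho^{SW}_\tau(\lambda)=\frac{1}{\pi\tau\lambda}\arctan\frac{\sqrt{4\lambda-(1+e^{-\tau}\lambda)^2}}{1+e^{-\tau}\lambda}
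\]
on the interval $\mathcal C(\tau)$ with endpoints $e^{\tau\pm L}=2e^{2\tau}-e^\tau\pm2e^{3\tau/2}\sqrt{e^\tau-1}$, and zero elsewhere. Its energy is
\[
F_{uni}(\tau)=-\frac1{2\tau}\int\rho^{SW}_\tau(\lambda)\log^2\lambda\,d\lambda+\iint\rho^{SW}_\tau(\lambda)\rho^{SW}_\tau(\lambda')\log|\lambda-\lambda'|\,d\lambda\,d\lambda' .
\]

\begin{prop}\label{prop:main}
Let $\beta>0$.
\begin{enumerate}
\item For all $N\geq1$ and $\sigma>0$,
\begin{equation}\label{eq:main}
\log\tilde Z_\beta(\sigma)=\frac\beta2N^2F_{uni}(\tau)+\Big(\frac\beta2-1\Big)N\Big(\log\frac NL-\tau\Big)+\bigO_\beta(N+t).
\end{equation}
In particular, $N^{-2}\log\tilde Z_\beta(\sigma)\to\frac\beta2F_{uni}(\frac\beta2t)$ as $N\to\infty$ with $t$ fixed.
\item We have $F_{uni}(\tau)=\tau/2+\Phi(\tau)$, where
\begin{equation}\label{eq:Phi}
\Phi(\tau):=\int_0^1(1-p)\log(e^{\tau p}-1)\,dp=\frac\tau6-\frac{\zeta(2)}{\tau}+\frac{\zeta(3)-\Li_3(e^{-\tau})}{\tau^2}.
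\end{equation}
\item The master field is a probability density. For $\lambda$ in the interior of $\mathcal C(\tau)$, it solves the saddle-point equation
\begin{equation}\label{eq:saddleSW}
P\!\int\frac{\rho^{SW}_\tau(\lambda')}{\lambda-\lambda'}\,d\lambda'=\frac{\log\lambda}{\beta t\lambda},
\end{equation}
where $P$ denotes the principal value.
\item As $N\to\infty$ with $t$ fixed, the measure $\frac1N\sum_i\delta_{\lambda_i}$ converges weakly, in probability, to $\rho^{SW}_\tau(\lambda)\,d\lambda$.
\end{enumerate}
\end{prop}

\begin{rem}\label{rem:corr}
Apart from misprints in the formula for the master field, this differs from \cite{HSM21} in three ways.
\begin{enumerate}
\item The factor $\beta/2$ in front of $F_{uni}$ is missing there. It appears in \cite{ST20,SHM22}.
\item The term $-\zeta(2)/\tau$ is missing from the trilogarithm formula there.
\item The remainder in $N^{-2}\log\tilde Z_\beta$ is stated there to be $\bigO(N^{-2})$, which is false. For $\beta\neq2$, Equation \eqref{eq:main} shows that it is asymptotic to $(\frac\beta2-1)N^{-1}\log N$. No $\sigma$-independent normalisation restores the stated order, since by \eqref{eq:main} the remainders at two sufficiently distant values of $t$ differ by a quantity of exact order $N^{-1}$. For $\beta=2$, the remainder is $-\frac1{12}N^{-2}\log N+\bigO(N^{-2})$ by Proposition \ref{prop:two}, so the stated order does hold for $N^{1/12}\tilde Z_2$.
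\end{enumerate}
\end{rem}

The proof rests on three lemmas.

\subsection{The master field and the saddle-point equation}

If $\lambda=e^{x+\tau}$, then $(1+e^{-\tau}\lambda)/(2\sqrt\lambda)=e^{-\tau/2}\cosh(x/2)$. Hence $\rho^{SW}_\tau(\lambda)\,d\lambda=\rho_\tau(x)\,dx$, where
\begin{equation}\label{eq:rho}
\rho_\tau(x)=\frac1{\pi\tau}\arccos\Big(e^{-\tau/2}\cosh\frac x2\Big)\quad\text{for }|x|\leq L,
\end{equation}
and $\rho_\tau=0$ elsewhere. We write $\rho=\rho_\tau$ and $\mu(dx)=\rho(x)\,dx$. The function $\rho$ is even, absolutely continuous on $\R$ and smooth on $(-L,L)$.

\begin{lem}\label{lem:field}
The function $\rho$ is a probability density bounded by $1/L$. Moreover,
\begin{gather}
2\tau\,(K*\rho_\tau)(x)-\frac{x^2}{2}=\int_0^\tau\log(e^s-1)\,ds\qquad\text{for }|x|\leq L,\label{eq:pot}\\
\iint K(x-y)\,\mu(dx)\mu(dy)-\frac1{2\tau}\int x^2\,\mu(dx)=\Phi(\tau).\label{eq:energy}
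\end{gather}
\end{lem}

\begin{proof}
Write $c=\cosh(x/2)$ and $a_s=\sqrt{e^s-1}$. Let $\Theta$ be uniform on $[0,2\pi]$, and let $\nu_s$ be the law of the variable $X$ defined by $\sinh(X/2)=a_s\cos\Theta$. This law is even and supported on $[-L_s,L_s]$. Its density is
\[
\frac{c}{2\pi\sqrt{e^s-c^2}}=\frac1\pi\,\partial_s\arccos(e^{-s/2}c)\qquad\text{where }s>2\log c .
\]
Integrating in $s$ gives
\begin{equation}\label{eq:mix}
\tau\mu=\int_0^\tau\nu_s\,ds,
\end{equation}
so $\mu$ has mass one. Since $\arccos$ is concave and decreasing on $[0,1]$, the function $\rho$ is concave on $[-L,L]$. The triangle with base $[-L,L]$ and apex $(0,\rho(0))$ therefore lies under its graph, and $\max\rho=\rho(0)\leq1/L$.

Put $u=2\sinh(x/2)$ and $v=2\sinh(y/2)$. Then
\[
K(x-y)+K(x+y)=\log|u-v|+\log|u+v| .
\]
As $\nu_s$ is even, it follows that $(K*\nu_s)(x)=\E\log|u-2a_s\cos\Theta|$. Write $u=a_s(w+w^{-1})$ with $w\in\mathbb C$ and $|w|\geq1$, so that
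\[
u-2a_s\cos\Theta=a_sw\,(1-e^{i\Theta}/w)(1-e^{-i\Theta}/w).
\]
Since $\E\log|1-e^{\pm i\Theta}/w|=0$, we obtain
\[
(K*\nu_s)(x)=\log a_s+\log|w|=\log a_s+\arcosh\max\Big(1,\frac{|\sinh(x/2)|}{a_s}\Big).
\]
The last term is even and absolutely continuous in $x$, and it vanishes at $x=0$. For $x>0$, its $x$-derivative is zero if $s>2\log c$, and is
\[
\frac{c}{2\sqrt{c^2-e^s}}=-\partial_s\arcosh(e^{-s/2}c)\qquad\text{if }s<2\log c .
\]
When $0<x\leq L$ we have $2\log c\leq\tau$, so the integral of this derivative over $s\in(0,\tau)$ is $\arcosh c=x/2$. By \eqref{eq:mix} and Tonelli's theorem, $\tau(K*\rho)(x)=\int_0^\tau\log a_s\,ds+x^2/4$. This is \eqref{eq:pot}.

Finally, multiply the left side of \eqref{eq:energy} by $\tau^2$ and insert \eqref{eq:mix}. The double integral converges absolutely, because $\rho$ is bounded. By symmetry, it is twice the contribution of the pairs $\nu_r,\nu_s$ with $r<s$. Applying \eqref{eq:pot} with $s$ in place of $\tau$, we get
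\[
\int_0^\tau\!\!\int\Big(2s\,(K*\rho_s)(x)-\frac{x^2}2\Big)\nu_s(dx)\,ds=\int_0^\tau\!\!\int_0^s\log(e^r-1)\,dr\,ds=\tau^2\Phi(\tau).\qedhere
\]
\end{proof}

The saddle-point equation is the derivative of \eqref{eq:pot}.

\begin{lem}\label{lem:saddle}
As $\varepsilon\to0$,
\[
\int_{|x-y|>\varepsilon}K'(x-y)\,\mu(dy)\longrightarrow\frac{x}{2\tau},
\]
both pointwise on $(-L,L)$ and in $L^1(\mu)$.
\end{lem}

\begin{proof}
Let $K_\varepsilon(x)=K(\max(|x|,\varepsilon))$. The left side is $K_\varepsilon'*\rho=K_\varepsilon*\rho'$. By \eqref{eq:pot}, the right side is $K*\rho'$ on $(-L,L)$. The difference $K_\varepsilon-K$ is supported in $[-\varepsilon,\varepsilon]$ and tends to zero in $L^1(\R)$. Both claims follow, since $\rho$ is bounded and $\rho'$ is integrable on $\R$ and locally bounded on $(-L,L)$.
\end{proof}

\subsection{The averaged tangent plane}

Cut $[-L,L]$ into consecutive intervals $I_1,\dots,I_N$, each of $\mu$-mass $1/N$. Let $Y_1,\dots,Y_N$ be independent, where $Y_i$ has density $N\rho$ on $I_i$. Then $Y=(Y_1,\dots,Y_N)$ lies in $W$ almost surely, and each $Y_i$ has density at most $N/L$. Put
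\[
h=\E H(Y),\qquad D(x)=\E|x-Y|^2 .
\]

\begin{lem}\label{lem:tangent}
We have
\begin{equation}\label{eq:h}
-N\log2-L\leq h-N^2\Phi(\tau)-N\log\frac NL\leq2N,
\end{equation}
and for every $x\in W$,
\begin{equation}\label{eq:key}
H(x)\leq h+N+L-\frac{N}{2\tau}D(x).
\end{equation}
\end{lem}

\begin{proof}
Let $Y'$ be an independent copy of $Y$ and let $\xi_i=Y_i-Y_i'$, so that $\sum_i|\xi_i|\leq2L$. The laws of the $Y_i$ add up to $N\mu$. Hence, for every $f\in L^1(\mu\otimes\mu)$,
\begin{equation}\label{eq:pairs}
\sum_{i\neq j}\E f(Y_i,Y_j)=N^2\iint f\,d\mu\,d\mu-\sum_i\E f(Y_i,Y_i').
\end{equation}

Taking $f(y,y')=K(y-y')$ and using \eqref{eq:energy} gives $h=N^2\Phi(\tau)-\sum_i\E K(\xi_i)$. By \eqref{eq:Kbounds} and the concavity of the logarithm,
\[
\sum_iK(\xi_i)\leq N\log\frac{2L}{N}+L .
\]
In the other direction, $N\xi_i/L$ has density at most $1$, so
\[
\E K(\xi_i)\geq\E\log|\xi_i|\geq\log\frac LN+\int_{-1}^1\log|r|\,dr=\log\frac LN-2 .
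\]
This proves \eqref{eq:h}.

Now fix $x\in W$. The interaction term of $H$ is concave on the convex set $W$, so
\begin{equation}\label{eq:tangent}
H(x)\leq H(Y)+\nabla H(Y)\cdot(x-Y)-\frac N{2\tau}|x-Y|^2 .
\end{equation}
Define $\varphi(y)=x_i-y$ for $y\in I_i$, and this time take $f(y,y')=(\varphi(y)-\varphi(y'))K'(y-y')$. Then
\[
\nabla H(Y)\cdot(x-Y)=\sum_{i\neq j}f(Y_i,Y_j)-\frac N\tau\sum_iY_i\,\varphi(Y_i).
\]
The function $f$ is integrable. Indeed, on $I_i\times I_i$ it equals $-(y-y')K'(y-y')$, which is bounded. On $I_i\times I_j$ with $i\neq j$ it is bounded by a multiple of $|y-y'|^{-1}$, which is integrable there even for adjacent intervals. Since $K'$ is odd and $\varphi$ is bounded, Lemma \ref{lem:saddle} gives
\[
\iint f\,d\mu\,d\mu=\lim_{\varepsilon\to0}2\iint_{|y-y'|>\varepsilon}\varphi(y)K'(y-y')\,\mu(dy')\mu(dy)=\frac1\tau\int y\,\varphi(y)\,\mu(dy).
\]
When we apply \eqref{eq:pairs}, the two terms with a factor $N^2$ therefore cancel. By \eqref{eq:Kbounds}, what is left is
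\[
\E\big[\nabla H(Y)\cdot(x-Y)\big]=\sum_i\E\,\xi_iK'(\xi_i)\leq N+L .
\]
Taking expectations in \eqref{eq:tangent} proves \eqref{eq:key}.
\end{proof}

\subsection{The large $N$ limit for general $\beta$}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Parts 2 and 3 follow from the substitution $\lambda=e^{x+\tau}$. Since $\mu$ has mean zero, \eqref{eq:logK} and \eqref{eq:energy} give $F_{uni}(\tau)=\Phi(\tau)+\tau-\tau/2$. For the closed form in \eqref{eq:Phi}, expand $\log(e^{\tau p}-1)=\tau p-\sum_{k\geq1}e^{-k\tau p}/k$ and integrate term by term, using
\[
\int_0^1(1-p)e^{-ap}\,dp=\frac1a-\frac{1-e^{-a}}{a^2}.
\]
With $\lambda'=e^{y+\tau}$ we have $\lambda/(\lambda-\lambda')=K'(x-y)+\frac12$. By Lemma \ref{lem:saddle}, the left side of \eqref{eq:saddleSW} is thus $(x+\tau)/(2\tau\lambda)$, which is the right side.

We turn to part 1. The inequalities $\frac12e^{r}\leq\cosh r\leq e^{r^2/2}$ at $r=L/2$ give
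\begin{equation}\label{eq:L}
2\sqrt\tau\leq L\leq\tau+\log4 .
\end{equation}
The density of $Y$ is at most $(N/L)^N$, so Jensen's inequality yields
\begin{equation}\label{eq:lower}
z\geq(L/N)^N\,\E e^{\beta H(Y)/2}\geq(L/N)^Ne^{\beta h/2}.
\end{equation}
For the upper bound we estimate a larger integral, which will also give part 4. Since $\frac\beta2\cdot\frac N{2\tau}=\frac1{2\sigma^2}$, inequality \eqref{eq:key} shows that
\[
z\leq J:=\int_We^{\beta H(x)/2+D(x)/(4\sigma^2)}\,dx\leq e^{\beta(h+N+L)/2}\int_We^{-D(x)/(4\sigma^2)}\,dx .
\]
By \eqref{eq:L} we have $\frac1{4\sigma^2}=\frac{\beta N}{8\tau}\geq\frac\beta{2L^2}$. Also $D(x)\geq\frac12|x|^2-NL^2$, because $|Y|^2\leq NL^2$. Therefore
\[
\int_We^{-D(x)/(4\sigma^2)}\,dx\leq\frac{e^{\beta N/2}}{N!}\int_{\R^N}e^{-\beta|x|^2/(4L^2)}\,dx=\frac{e^{\beta N/2}}{N!}\Big(\frac{4\pi L^2}{\beta}\Big)^{N/2}.
\]
Using $N!\geq(N/e)^N$ together with \eqref{eq:L} and \eqref{eq:lower}, we find a constant $A_\beta$, depending only on $\beta$, such that
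\begin{equation}\label{eq:sandwich}
(L/N)^Ne^{\beta h/2}\leq z\leq J\leq(L/N)^Ne^{\beta h/2}\,e^{A_\beta(N+t)}.
\end{equation}
Inserting \eqref{eq:h} gives
\begin{equation}\label{eq:logz}
\log z=\frac\beta2N^2\Phi(\tau)+\Big(\frac\beta2-1\Big)N\log\frac NL+\bigO_\beta(N+t).
\end{equation}
Equation \eqref{eq:main} now follows from \eqref{eq:z} and part 2, since
\[
\frac{tN_\beta^2}{2}=\frac\beta2N^2\cdot\frac\tau2-\Big(\frac\beta2-1\Big)N\tau+\Big(\frac\beta2-1\Big)^2\frac t2 .
\]

For part 4, fix $t$ and let $X$ have density $e^{\beta H/2}/z$ on $W$. By \eqref{eq:sandwich},
\[
\E e^{D(X)/(4\sigma^2)}=J/z\leq e^{A_\beta(N+t)} .
\]
Jensen's inequality then gives $\E D(X)\leq4\sigma^2A_\beta(N+t)=\bigO(1)$. For every $1$-Lipschitz function $g$ and every $x\in W$,
\[
\Big|\frac1N\sum_ig(x_i)-\int g\,d\mu\Big|\leq\frac1N\sum_i\E|x_i-Y_i|\leq\sqrt{D(x)/N}.
\]
Hence $\frac1N\sum_i\delta_{X_i}\to\mu$ weakly, in probability. The ordered eigenvalues are $\exp(X_i+N_\beta\sigma^2)$, and $N_\beta\sigma^2\to\tau$, which completes the proof.
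\end{proof}

\begin{rem}
The \textbf{universality} observed in \cite{HSM21} follows by applying \eqref{eq:main} twice. At fixed $t$,
\[
\log\tilde Z_\beta(\sigma)=\frac\beta2\log\tilde Z_2\big(\sqrt{\beta/2}\,\sigma\big)+\bigO(N\log N).
\]
For real, complex and quaternionic positive definite matrices, \eqref{eq:logz} reads
\[
\frac1{N^2}\log\frac{Z_\beta(\sigma)}{\omega_\beta(N)}=\frac\beta2\Big(\Phi\Big(\frac{\beta t}2\Big)-\log2\Big)+\bigO\Big(\frac{\log N}N\Big).
\]
These are the corrected forms of Propositions 5 and 7 of \cite{HSM21}.
\end{rem}

\begin{rem}
Lemma \ref{lem:saddle} also gives a solution of the saddle-point equation of the Siegel domain, which is stated but not solved in \cite{HSM21}. Take $\tau=4t$ in \eqref{eq:rho}. The image of $\mu$ under $x\mapsto\cosh x$ has density
\[
\rho^S_t(\lambda)=\frac{\arccos\big(e^{-2t}\sqrt{(1+\lambda)/2}\,\big)}{2\pi t\sqrt{\lambda^2-1}},\qquad1<\lambda<2e^{4t}-1 .
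\]
Since $\sinh x/(\cosh x-\cosh y)=K'(x-y)+K'(x+y)$ and $\mu$ is even, on this interval we have
\[
P\!\int\frac{\rho^S_t(\lambda')}{\lambda-\lambda'}\,d\lambda'=\frac{\arcosh\lambda}{4t\sqrt{\lambda^2-1}} .
\]
We do not treat the corresponding partition function, whose limit can be found in \cite{Sa25}.
\end{rem}

\section{Conclusion}

The large $N$ limit on positive definite matrices follows from the arcsine decomposition \eqref{eq:mix} and the pointwise inequality \eqref{eq:key}. All $\beta>0$ are treated at once, and the error in \eqref{eq:main} is controlled for all $N$ and $\sigma$. For $\beta\neq2$, the argument does not identify the full term of order $N$ in $\log\tilde Z_\beta$. An equally elementary derivation of that term would be useful for estimating $\sigma$ in moderate dimensions.

\appendices

\section{The remainder for $\beta=2$}

\begin{prop}\label{prop:two}
As $N\to\infty$ with $t$ fixed,
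\[
\log\tilde Z_2(\sigma)=N^2F_{uni}(t)-\frac1{12}\log N+\bigO(1).
\]
\end{prop}

\begin{proof}
We first recall the standard derivation of the exact formula for $z$ (see \cite{Ma05,Fo20,Sa25}). With $m_k=k-\frac{N+1}2$, the Vandermonde identity reads
\[
\det(e^{m_kx_j})=\prod_{i<j}2\sinh\frac{x_j-x_i}2 .
\]
The integrand of $z$ is the square of this determinant times a Gaussian weight. Expanding both determinants and integrating gives
\[
z=\det\Big(\int_\R e^{(m_k+m_l)x-x^2/(2\sigma^2)}\,dx\Big)=(2\pi\sigma^2)^{N/2}e^{\sigma^2\sum_km_k^2}\det\big(e^{\sigma^2m_km_l}\big).
\]
Apply the Vandermonde identity again, and note that $\sum_km_k^2=\frac{N^3-N}{12}=\frac12\sum_{k<l}(l-k)$. The result is
\[
z=(2\pi\sigma^2)^{N/2}\prod_{k=1}^{N-1}\big(e^{k\sigma^2}-1\big)^{N-k}.
\]
Let $g(p)=(1-p)\log\frac{e^{tp}-1}{tp}$. This function is smooth on $[0,1]$ and vanishes at both endpoints, and
\[
\log z=\frac N2\log2\pi+\frac{N^2}2\log\frac tN+\log\prod_{k=1}^{N-1}k!+N\sum_{k=1}^{N-1}g(k/N).
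\]
By the trapezoidal rule, the last term is $N^2\int_0^1g+\bigO(1)$. The expansion of the Barnes function \cite[\S5.17]{DLMF} states that
\[
\log\prod_{k=1}^{N-1}k!=\frac{N^2}2\log N-\frac34N^2+\frac N2\log2\pi-\frac1{12}\log N+\bigO(1).
\]
Since $\int_0^1(1-p)\log(tp)\,dp=\frac12\log t-\frac34$, we obtain
\[
\log z=N^2\Phi(t)+N\log2\pi-\frac1{12}\log N+\bigO(1).
\]
The claim follows from \eqref{eq:z}, with $N_2=N$, and part 2 of Proposition \ref{prop:main}.
\end{proof}

\end{document}
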